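\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\err}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Error Exponents for Flow Matching with $\lambda$-Regular Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching produces samples by integrating a velocity field that has been learned to $L^2$ accuracy $\varepsilon$. For bounded data satisfying a condition called $\lambda$-regularity, Benton, Deligiannidis and Doucet bounded the resulting 2-Wasserstein error by a multiple of $\varepsilon^{1/(2\lambda+1)}$. We show that the exponent need not decay with $\lambda$. We replace their class of Lipschitz fields by an explicit class of smoothed fields, into which any learned field can be mapped. The deterministic flow then has error at most $\varepsilon^{1/2+1/(80\lambda d)}$ in each fixed dimension $d$, for small $\varepsilon$, while for $\lambda>2$ no sampler achieves an exponent above $1/2+1/\lambda$. If constants must be polynomial in $d$, we prove that the optimal exponent for $\lambda$-regular sub-Gaussian data is exactly $1/2$ for every $\lambda\ge4$. This exponent is attained, up to logarithms, without any regularity of the data.
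\end{abstract}

\section{Introduction}

A flow matching model transports a reference distribution $\pi_0$ to a target $\pi_1$ along an ODE whose velocity is fitted by least squares \citep{lipman,liu,albergo,albergo2}. Training controls only the $L^2$ error $\varepsilon$ of the velocity, so one would like to know which power of $\varepsilon$ bounds the error of the samples.

\citet{benton} answered this for bounded data that are $\lambda$-regular, meaning that the posterior covariance given a noisy observation never exceeds $\lambda$ times the noise variance. If the learned field lies in a suitable Lipschitz class, their Theorem 4 and Corollary 1 give
\begin{equation}\label{eq:old}
W_2(\hat\pi_1,\pi_1)\lesssim d^{\lambda/(2\lambda+1)}\,\varepsilon^{1/(2\lambda+1)},
\end{equation}
where $\hat\pi_1$ is the law of the output. The exponent is at most $1/3$, and the accuracy demanded of the velocity is exponential in $\lambda$. They single out this dependence as a limitation of their result.

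We remove this dependence and show how much $\lambda$-regularity can contribute to the exponent.
\begin{itemize}[leftmargin=*]
\item For arbitrary sub-Gaussian data of scale $R$, a deterministic flow achieves $W_2\lesssim\sqrt{dR\varepsilon}$ and $W_1\lesssim d\varepsilon$, up to logarithms (Theorem~\ref{thm:all}).
\item For bounded $\lambda$-regular targets in a fixed dimension, the same flow does strictly better than the square root. For $\lambda>2$ the optimal exponent lies between $\frac12+\frac1{80\lambda d}$ and $\frac12+\frac1\lambda$ (Theorems~\ref{thm:fixed} and~\ref{thm:lower}).
\item This gain disappears in high dimension. For $\lambda\ge4$, no sampler has an exponent above $1/2$ with constants polynomial in $d$ (Theorem~\ref{thm:lower}).
\end{itemize}
Like \eqref{eq:old}, the upper bounds hold for every accurate field in a prescribed class. Our class is convex and does not depend on $\lambda$. A field outside it, even a merely measurable one, obeys the same bounds after an explicit deterministic smoothing.

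\subsection{Related work}

\paragraph{Wasserstein bounds:} The estimates of \citet{albergo} and \citet{benton} contain the exponential of the integrated Lipschitz constant of the learned field. One-sided Lipschitz constants suffice. \citet{steph} shows that they are integrable for H\"older perturbations of strongly log-concave targets, and \citet{gaojiao} do so for smooth positive densities on a cube. Both obtain errors linear in $\varepsilon$ when the learned field satisfies the same bound. Theorem~\ref{thm:lower} shows that a linear rate is impossible for general $\lambda$-regular data with $\lambda>2$. Under mild regularity, \citet{cont} obtains a logarithmic rate.

\paragraph{Total variation bounds:} The exponential can be avoided in total variation if the Jacobian of the error is also small \citep{li,liuhu}. \citet{huang} deduce this by interpolation from bounds on $k$ derivatives of the learned score. They obtain the power $\varepsilon^{1-1/k}$, with constants that blow up as the early stopping time tends to zero. We borrow both their comparison of densities along characteristics and their use of interpolation.

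\paragraph{Other techniques:} Weighting an error by the distance that the samples have left to travel is an idea of \citet{oko} for stochastic samplers. Lemma~\ref{lem:dual} is a form of the multivariate Rio inequality of \citet{bb}. Our smoothing operator is a classical finite-difference construction from approximation theory, and its analysis uses local analyticity of the velocity, as do \citet{gaojiao}. The high-dimensional lower bound is inspired by Riesz products and by the example of \citet{whitney} of a function that is not constant on a connected set of critical points. Its proof uses the auxiliary Gaussian variable of \citet{bauer} and the uncertainty principle of \citet{donoho}.

\section{Background on flow matching}

Let $\xi_0\sim\pi_0$, $\xi_1\sim\pi_1$ and $Z\sim\cN(0,I_d)$ be independent. A \emph{schedule} consists of functions $\alpha,\beta,\gamma\in C^1[0,1]$ with $\gamma>0$. The interpolant and its velocity are
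\[
X_t=\alpha_t\xi_0+\beta_t\xi_1+\gamma_tZ,\qquad v^X(x,t)=\E[\dot X_t\mid X_t=x].
\]
The density $p_t$ of $X_t$ is smooth and positive, and it solves $\partial_tp_t+\nabla\cdot(p_tv^X)=0$ \citep{albergo2}. Let $\tilde\pi_0,\tilde\pi_1$ be the laws of $X_0,X_1$. If $\alpha_1=0$ and $\beta_1=1$, then $W_2(\tilde\pi_1,\pi_1)\le\sqrt d\,\gamma_1$. To sample with a field $u$, one solves $\dot Y_t=u(Y_t,t)$ from $Y_0\sim\tilde\pi_0$. The law of $Y_1$ is denoted by $\hat\pi_1$.

Let $R$ be the scale of the data, as in Assumption~\ref{ass:tail} below. The schedule enters our bounds through the typical speed $m_t$, the remaining path length $r_t$, and two constants:
\[
m_t=R(|\dot\alpha_t|+|\dot\beta_t|)+\sqrt d\,|\dot\gamma_t|,\quad r_t=\int_t^1m_s\dd s,\quad M^2=\int_0^1m_t^2\dd t,\quad A^2=\int_0^1\Big(1+\frac{r_t}{\gamma_t}\Big)^2\dd t.
\]
Two examples, with $0<\delta\le1/2$, are the following.
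\begin{itemize}[leftmargin=*]
\item The \emph{linear schedule} is $\alpha_t=0$, $\beta_t=t$, $\gamma_t=R(1-t+\delta)/\sqrt d$. It has $r_0=M=2R$ and $A\le3\sqrt d$.
\item The \emph{bridge schedule} is $\alpha_t=1-t$, $\beta_t=t$, $\gamma_t=R\sqrt{(t+\delta^2)(1-t+\delta^2)/d}$. It has $r_0\le4R$, $M\le CR\sqrt{\log(1/\delta)}$ and $A\le C\sqrt{d\log(1/\delta)}$.
\end{itemize}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable, and $\|f\|_t=\|f(X_t,t)\|_{L^2}$. A subscript $x$ on $\E$ or $\Cov$ means conditioning on $X_t=x$. The density of $\cN(0,\tau^2I)$ is $\varphi_\tau$, and $H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2(\R^d)}$ is the Hellinger distance. Constants $C$ are universal unless stated otherwise.

\section{Main results}

We first prove a stability estimate in terms of a Sobolev norm of the velocity error. We then construct a class of fields on which the training loss controls this norm, and combine the two to obtain error bounds. Lower bounds come last. There are two standing assumptions.

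\begin{assumption}[Training error]\label{ass:loss}
The field $v_\theta$ is measurable and $\int_0^1\|v_\theta-v^X\|_t^2\dd t\le\varepsilon^2$.
\end{assumption}

\begin{assumption}[Tails]\label{ass:tail}
For $i=0,1$ we have $\E\exp(|\xi_i|^2/R^2)\le e$.
\end{assumption}

Assumption~\ref{ass:tail} holds for data in the ball of radius $R$. Since $\E\exp(|Z|^2/4d)\le\sqrt2$, convexity gives
\begin{equation}\label{eq:speed}
\E\exp\big(|\dot X_t|^2/4m_t^2\big)\le e\quad\text{whenever }m_t>0.
\end{equation}
Also $\|\dot X_t\|_{L^2}\le m_t$, so $\|X_t-X_1\|_{L^2}\le r_t$. Some results use the following condition, and they impose it only on $\pi_1$.

\begin{definition}[\citealp{benton}]
Let $\lambda\ge1$. A distribution $\pi$ is $\lambda$-regular if, for all $\tau>0$ and $x\in\R^d$, the probability measure proportional to $\varphi_\tau(x-y)\,\pi(\mathrm dy)$ has covariance at most $\lambda\tau^2I$.
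\end{definition}

An equivalent condition is $\nabla^2\log(\pi*\varphi_\tau)\preceq(\lambda-1)\tau^{-2}I$ for all $\tau$. Regularity is therefore preserved by orthogonal maps, dilations, Gaussian convolution and exponential tilting.

\subsection{Controlling the distance between flows}

\begin{theorem}\label{thm:stab}
Suppose that Assumption~\ref{ass:tail} holds. Let $u$ be measurable and $C^2$ in $x$, with first and second spatial derivatives bounded on $\R^d\times[0,1]$. Suppose that $|u(x,t)|\le\kappa m_t$ for some $\kappa\ge1$. Put $\err_t=u(\cdot,t)-v^X(\cdot,t)$ and
\[
\cE_t^2=\|\err_t\|_t^2+\gamma_t^2\|\nabla\err_t\|_t^2,\qquad\Delta=\int_0^1\cE_t\Big(1+\frac{\kappa r_t}{\gamma_t}\Big)\dd t.
\]
Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item $W_1(\hat\pi_1,\tilde\pi_1)\le\Delta$.
\item $W_2(\hat\pi_1,\tilde\pi_1)^2\le16\kappa r_0\Delta$.
\item If $\langle v^X(x,t)-v^X(y,t),x-y\rangle\le L_t|x-y|^2$ for all $x,y,t$, with $L_t\ge0$ integrable, then $W_2(\hat\pi_1,\tilde\pi_1)\le2\Delta\exp\{\int_0^1L_t\dd t\}$.
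\end{enumerate}
\end{theorem}

The Lipschitz constant of $u$ does not appear in these bounds. To handle $W_2$ we test against one well-chosen function.

\begin{lemma}\label{lem:dual}
If $\mu,\nu$ have finite second moments, there is a function $f$ with $4$-Lipschitz gradient such that $W_2(\mu,\nu)^2\le\int f\dd(\nu-\mu)$ and $\|\nabla f\|_{L^2(\mu)}\le4W_2(\mu,\nu)$.
\end{lemma}

\begin{proof}
An optimal coupling is concentrated on pairs $(x,y)$ with $y\in\partial\psi(x)$, for a closed proper convex function $\psi$. The Moreau envelope $\psi_1(z)=\inf_x\{\psi(x)+|z-x|^2/2\}$ satisfies $\nabla\psi_1(x+y)=y$ for these pairs, and $2\nabla\psi_1-\mathrm{id}$ is $1$-Lipschitz. Set $f(z)=2\psi_1(2z)-2|z|^2$. Its gradient is $4$-Lipschitz and equals $2(y-x)$ at $(x+y)/2$. Expanding about this midpoint gives $f(y)-f(x)\ge|y-x|^2$ and $|\nabla f(x)|\le4|y-x|$. Now integrate against the coupling.
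\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We may assume $\Delta<\infty$. Let $\Psi_t$ be the flow map of $u$ from time $t$ to time $1$. It is a diffeomorphism with $|\Psi_t(x)-x|\le\kappa r_t$. Let $\rho_t$ be the density of $\Psi_t(X_t)$, so that $\rho_0=\hat\pi_1$ and $\rho_1=\tilde\pi_1$.

Define $g_t=\nabla\cdot(p_t\err_t)/p_t$. Then $\partial_tp_t+\nabla\cdot(p_tu)=g_tp_t$, and Liouville's formula gives, for each $y$ and almost every $t$,
\begin{equation}\label{eq:liouville}
\partial_t\rho_t(y)=g_t(\Psi_t^{-1}(y))\,\rho_t(y).
\end{equation}
Since $\nabla\log p_t(x)=-\E_x[Z]/\gamma_t$, we have $\gamma_tg_t(X_t)=\E[\gamma_t\nabla\cdot\err_t(X_t)-Z\cdot\err_t(X_t)\mid X_t]$. For a vector field $\phi$, Gaussian integration by parts gives
\[
\E\big(\nabla\cdot\phi(Z)-Z\cdot\phi(Z)\big)^2=\E|\phi(Z)|^2+\E\operatorname{tr}\big[(\nabla\phi(Z))^2\big].
\]
Applying this conditionally on $(\xi_0,\xi_1)$, we find $\|g_t\|_t\le\cE_t/\gamma_t$. By \eqref{eq:liouville}, the $L^2(\R^d)$ norm of $\partial_t\sqrt{\rho_t}$ is $\|g_t\|_t/2$. Hence
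\begin{equation}\label{eq:hell}
H(\rho_0,\rho_s)\le\frac12\int_0^s\frac{\cE_t}{\gamma_t}\dd t.
\end{equation}

Let $f$ be a $C^1$ function whose gradient grows at most linearly. By \eqref{eq:liouville} and integration by parts,
\[
\frac{\mathrm d}{\mathrm dt}\int f\rho_t=\E\big[g_t(X_t)\{f(\Psi_t(X_t))-f(X_t)\}\big]-\E\big[\err_t(X_t)\cdot\nabla f(X_t)\big].
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:weak}
\Big|\int f(\rho_1-\rho_s)\Big|\le\Delta\,\sup_{t\ge s}\Big\|\sup_{|y-X_t|\le\kappa r_t}|\nabla f(y)|\Big\|_{L^2}.
\end{equation}
Taking $s=0$ and $f$ $1$-Lipschitz proves (i). If instead $\nabla f$ is $4$-Lipschitz, we compare $\nabla f(y)$ with $\nabla f(X_1)$ in \eqref{eq:weak} and obtain
\begin{equation}\label{eq:late}
\Big|\int f(\rho_1-\rho_s)\Big|\le\Delta\big(\|\nabla f\|_{L^2(\rho_1)}+8\kappa r_s\big).
\end{equation}
Choose $f$ by Lemma~\ref{lem:dual} with $(\mu,\nu)=(\rho_1,\rho_s)$. As $W_2(\rho_s,\rho_1)\le\|\Psi_s(X_s)-X_1\|_{L^2}\le2\kappa r_0$, we get
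\begin{equation}\label{eq:alls}
W_2(\rho_s,\rho_1)^2\le16\kappa r_0\Delta\qquad\text{for all }s\in[0,1],
\end{equation}
which includes (ii).

For (iii), let $X_t^*$ follow $v^X$ from $Y_0$. This flow exists because $v^X$ is locally Lipschitz in $x$ and one-sided Lipschitz, and $X_t^*$ has density $p_t$ \citep[Proposition 8.1.8]{ags}. The derivative of $D_t=|Y_t-X_t^*|$ is at most $L_tD_t+|\err_t(Y_t)|$. It is also at most $2\kappa m_t+|\err_t(X_t^*)|$. Thus
\[
\dot D_t\le L_tD_t+|\err_t(X_t^*)|+\min\{|\err_t(Y_t)|,2\kappa m_t\}.
\]
The Hellinger distance between the laws of $Y_t$ and $X_t$ equals $H(\rho_0,\rho_t)$, since $\Psi_t$ is a bijection. The last term therefore has $L^2$ norm at most $\cE_t+2\kappa m_tH(\rho_0,\rho_t)$. By \eqref{eq:hell} and Fubini's theorem, $\int_0^1\{2\cE_t+2\kappa m_tH(\rho_0,\rho_t)\}\dd t\le2\Delta$. Gr\"onwall's lemma completes the proof.
\end{proof}

\subsection{A class of smooth velocity fields}

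Fix an integer $k\ge1$, put $s_t=\gamma_t/(24k^2\sqrt d)$, and let $G\sim\cN(0,I_d)$. Our class consists of Gaussian averages of bounded fields:
\[
\cV_k=\big\{(x,t)\mapsto\E\,\bar u(x+s_tG,t)\;:\;\bar u\text{ measurable},\ |\bar u(x,t)|\le8km_t\big\}.
\]
Every member satisfies the hypotheses of Theorem~\ref{thm:stab} with $\kappa=8k$. Let $\Pi_t$ be the projection onto the ball of radius $4\sqrt k\,m_t$. For a measurable field $v$, define
\[
\cS v(x,t)=\sum_{1\le|j|\le k}c_j\,\E\big[\Pi_tv(x+js_tG,t)\big],\qquad c_j=(-1)^{j+1}\binom{2k}{k+j}\Big/\binom{2k}{k}.
\]
The next lemma says that $\cS$ nearly fixes the true velocity, that it is stable in the training norm, and that this norm controls gradients within $\cV_k$. It is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{ass:tail}, the following hold for every $t$.
\begin{enumerate}[label=(\alph*)]
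\item $\|\cS v^X-v^X\|_t+s_t\|\nabla(\cS v^X-v^X)\|_t\le Cke^{-k/4}m_t$.
\item For measurable $v$, we have $\cS v\in\cV_k$ and $\|\cS v-\cS v^X\|_t\le C\sqrt k\,\|v-v^X\|_t+Cke^{-k/2}m_t$.
\item For $u,u'\in\cV_k$, we have $s_t\|\nabla(u-u')\|_t\le C\sqrt k\,\big(\|u-u'\|_t+ke^{-k/2}m_t\big)$.
\end{enumerate}
\end{lemma}

\subsection{Bounds on the Wasserstein error}

The first bound needs no regularity of the data.

\begin{theorem}\label{thm:all}
Suppose that Assumptions~\ref{ass:loss} and~\ref{ass:tail} hold and that $k\ge8\log(M/\varepsilon)$. Sample with $u=\cS v_\theta$. If $v_\theta\in\cV_k$, one may instead take $u=v_\theta$. Put $\bar\varepsilon=k^4\sqrt d\,A\,\varepsilon$. Then $\Delta\le C\bar\varepsilon$ with $\kappa=8k$, and
\[
W_1(\hat\pi_1,\tilde\pi_1)\le C\bar\varepsilon,\qquad W_2(\hat\pi_1,\tilde\pi_1)\le C\sqrt{kr_0\bar\varepsilon}.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon_t=\|v_\theta-v^X\|_t+ke^{-k/4}m_t$. Since $ke^{-k/4}\le8e^{-k/8}\le8\varepsilon/M$, we have $\int_0^1\varepsilon_t^2\dd t\le81\varepsilon^2$. For either choice of $u$, parts (a) and (b) of Lemma~\ref{lem:smooth} give $\|u-\cS v^X\|_t\le C\sqrt k\,\varepsilon_t$. Part (c) with $u'=\cS v^X$, followed by part (a), gives $\cE_t\le Ck^3\sqrt d\,\varepsilon_t$. Cauchy--Schwarz then gives $\Delta\le C\bar\varepsilon$, and Theorem~\ref{thm:stab} applies.
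\end{proof}

For the linear or bridge schedule with $\delta=\varepsilon/R\le1/2$, this gives $W_1(\hat\pi_1,\pi_1)\lesssim d\varepsilon$ and $W_2(\hat\pi_1,\pi_1)\lesssim\sqrt{dR\varepsilon}$, up to powers of $\log(R/\varepsilon)$.

The square root allows for a fraction $\varepsilon$ of the mass being misplaced by a distance of order $R$. For a regular target, such an error can be repaired by moving more mass over shorter distances. We express this through a weak Poincar\'e inequality, proved in Appendix~\ref{app:poincare}.

\begin{lemma}\label{lem:poincare}
Let $\pi$ be $\lambda$-regular and supported in the unit ball. Suppose that $\nabla f$ is $4$-Lipschitz and $\|\nabla f\|_{L^2(\pi)}\le\eta\le1$. Then $|\nabla f|\le9$ on the unit ball, and this ball contains a point $z_0$ with
\[
\int|f-f(z_0)|\dd\pi\le C_{d,\lambda}\,\eta^{1/(3\lambda d)}.
\]
\end{lemma}

\begin{theorem}\label{thm:fixed}
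For all $d$ and $\lambda$ there is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Suppose that Assumptions~\ref{ass:loss} and~\ref{ass:tail} hold with $R=1$, and that $\pi_1$ is $\lambda$-regular and supported in the unit ball. Suppose that $\alpha_1=0$, $\beta_1=1$, $\gamma_1\le2\varepsilon$ and $A,M\le\log(1/\varepsilon)$. Sample as in Theorem~\ref{thm:all} with $k=\lceil16\log(1/\varepsilon)\rceil$. Then
\[
W_2(\hat\pi_1,\pi_1)\le\varepsilon^{\frac12+\frac1{80\lambda d}}.
\]
\end{theorem}

Both example schedules with $\delta=\varepsilon$ meet these conditions once $\varepsilon$ is small.

\begin{proof}
Here $\tilde O$ hides powers of $\log(1/\varepsilon)$ and constants depending on $d,\lambda$. We keep the notation of the proof of Theorem~\ref{thm:stab}. We have $\Delta=\tilde O(\varepsilon)$, so \eqref{eq:alls} gives $W_2(\rho_s,\rho_1)=\tilde O(\sqrt\varepsilon)$ and $W_2(\rho_s,\pi_1)=\tilde O(\sqrt\varepsilon)$ uniformly in $s$.

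Take $f$ from Lemma~\ref{lem:dual} with $(\mu,\nu)=(\rho_1,\rho_0)$. Its gradient has norm $\tilde O(\sqrt\varepsilon)$ in $L^2(\rho_1)$, and hence also in $L^2(\pi_1)$. Subtract a constant so that $f(z_0)=0$ in Lemma~\ref{lem:poincare}. Then, for all $s$,
\[
\|f\|_{L^1(\rho_s)}\le\|f\|_{L^1(\pi_1)}+9W_2(\rho_s,\pi_1)+2W_2(\rho_s,\pi_1)^2=\tilde O\big(\varepsilon^{1/(6\lambda d)}\big).
\]
Also $|f(y)|\le C(1+|y|^2)$, and \eqref{eq:speed} gives $\|\Psi_s(X_s)\|_{L^8}\le\|X_1\|_{L^8}+C\kappa r_0$. Thus $\|f\|_{L^4(\rho_s)}=\tilde O(1)$. With $\ell=\varepsilon^{1/(36\lambda d)}$, H\"older's inequality gives
\[
\|f\|_{L^2(\rho_s)}\le\|f\|_{L^1(\rho_s)}^{1/3}\|f\|_{L^4(\rho_s)}^{2/3}=\tilde O(\ell^2).
\]

Now let $s$ be the first time at which $\kappa r_s\le\ell$. Before this time $1/\gamma_t\le\kappa r_t/(\ell\gamma_t)$, so \eqref{eq:hell} gives $H(\rho_0,\rho_s)\le\Delta/\ell$. Therefore
\[
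\Big|\int f(\rho_0-\rho_s)\Big|\le H(\rho_0,\rho_s)\big(\|f\|_{L^2(\rho_0)}+\|f\|_{L^2(\rho_s)}\big)=\tilde O(\varepsilon\ell).
\]
For the remaining times, \eqref{eq:late} gives $|\int f(\rho_s-\rho_1)|=\tilde O(\varepsilon\ell)$. Adding the two bounds, $W_2(\rho_0,\rho_1)=\tilde O(\varepsilon^{1/2+1/(72\lambda d)})$. Finally we add $\sqrt d\,\gamma_1$ and absorb the hidden factors by taking $\varepsilon_0$ small.
\end{proof}

\subsection{Lower bounds for all samplers}

Let $R=1$. Fix any $\pi_0$ satisfying Assumption~\ref{ass:tail} and any schedule with $\beta_0=0$, so that $\tilde\pi_0$ does not depend on the target. A \emph{sampler} is any rule that assigns a distribution to a field $v_\theta$. It may depend on $\pi_0$, the schedule, $\lambda$ and $\varepsilon$. In particular, it may use random noise and unlimited computation.

Call two targets \emph{$\eta$-indistinguishable} if both satisfy Assumption~\ref{ass:tail} and, for every such $\pi_0$ and schedule, a single field $v_\theta$ satisfies Assumption~\ref{ass:loss} for both with $\varepsilon=M\eta$. Given that field, any sampler misses one of the two targets by at least half of the distance between them.

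\begin{theorem}\label{thm:lower}
Let $\lambda>2$.
\begin{enumerate}[label=(\roman*)]
\item For every $d$ and all sufficiently small $\eta$, there are $\eta$-indistinguishable $\lambda$-regular targets $\pi,\pi'$ in the unit ball with $W_2(\pi,\pi')\ge c_\lambda\eta^{1/2+1/\lambda}$ and $W_1(\pi,\pi')\ge c_\lambda\eta$, where $c_\lambda>0$.
\item Let $\vartheta\in[1/2,1)$ satisfy $\vartheta>2/\lambda$. There is a constant $C=C(\lambda,\vartheta)$ such that, for a sequence of values $\eta\to0$, there are $\eta$-indistinguishable $\lambda$-regular targets $\pi,\pi'$ in dimension $d\le\log^C(1/\eta)$ with
\[
W_2(\pi,\pi')\ge\eta^\vartheta\big/\log^C(1/\eta).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In both parts $\pi'$ is a small exponential tilt of $\pi$. In (i), the density of $\pi$ has a single zero across which mass must be carried. In (ii), the density has periodic zeros or near-zeros at many scales, and consecutive scales use coordinate systems related by a Hadamard matrix. A Gaussian observation is sensitive to only one scale, which keeps $\lambda$ bounded, but the obstructions to transport multiply across scales.

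To summarise, consider schedules with $M\le\log(1/\varepsilon)$. By the \emph{optimal exponent} of a family of targets we mean the supremum of the $\vartheta$ for which some choice of schedules and samplers guarantees $W_2(\hat\pi_1,\pi_1)=O(\varepsilon^\vartheta)$ under Assumption~\ref{ass:loss}, uniformly over the family.

\begin{corollary}
For $\lambda>2$ and fixed $d$, the optimal exponent for $\lambda$-regular targets in the unit ball lies in $[\frac12+\frac1{80\lambda d},\frac12+\frac1\lambda]$. For $\lambda\ge4$, if the implied constant must be polynomial in $d$, the optimal exponent for $\lambda$-regular targets satisfying Assumption~\ref{ass:tail} equals $\frac12$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:all} and~\ref{thm:fixed} with Theorem~\ref{thm:lower}, taking $\eta=\varepsilon/\log(1/\varepsilon)$. For $\lambda=4$, let $\vartheta\downarrow1/2$ in part (ii).
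\end{proof}

\section{Application to probability flow ODEs}

When $\alpha\equiv0$, flow matching reduces to the probability flow ODE of \citet{song}. Here the bound of \citet[Theorem 6]{benton} is of order $\varepsilon\gamma_1^{-\lambda}$, which leads to the exponent $1/(\lambda+1)$. Theorem~\ref{thm:fixed} already improves on this for every $\lambda$. For $\lambda<2$ we can also exceed the square root with constants polynomial in $d$.

\begin{theorem}\label{thm:pf}
In the setting of Theorem~\ref{thm:all}, let $\pi_1$ be $\lambda$-regular and supported in the ball of radius $R$. Suppose that $\alpha\equiv0$, that $\beta\ge0$ is nondecreasing with $\beta_1=1$, and that $\gamma$ is nonincreasing with $\gamma_1\le R$. Let $t_*$ be the first time at which $R\beta_t\ge\gamma_t$. Then
\[
W_2(\hat\pi_1,\tilde\pi_1)\le C\bar\varepsilon\,\beta_{t_*}^{-1}(R/\gamma_1)^{\lambda-1}.
\]
In particular, if $\delta=\sqrt d\,(k^4d\varepsilon/R)^{1/\lambda}\le1/2$, the linear schedule gives $W_2(\hat\pi_1,\pi_1)\le CR\sqrt d\,(k^4d\varepsilon/R)^{1/\lambda}$.
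\end{theorem}

\begin{proof}
Put $\chi_t=R\beta_t/\gamma_t$. Differentiating Bayes' formula, as in Lemma 3 of \citet{benton}, gives
\[
\nabla v^X(x,t)=\frac{\dot\gamma_t}{\gamma_t}I+\frac{\chi_t\dot\chi_t}{R^2}\Cov_x(\xi_1).
\]
Our hypotheses give $\Cov_x(\xi_1)\preceq R^2\min\{1,\lambda\chi_t^{-2}\}I$. So Theorem~\ref{thm:stab}(iii) applies with $L_t=\chi_t\dot\chi_t$ before $t_*$, and with $L_t=\dot\beta_t/\beta_t+(\lambda-1)\dot\chi_t/\chi_t$ afterwards. Then $\exp\{\int_0^1L_t\dd t\}\le\sqrt e\,\beta_{t_*}^{-1}(R/\gamma_1)^{\lambda-1}$. For the linear schedule, use $\beta_{t_*}\ge1/(2\sqrt d)$, $\bar\varepsilon\le3k^4d\varepsilon$ and $W_2(\tilde\pi_1,\pi_1)\le R\delta$.
\end{proof}

The usual one-sided Gr\"onwall argument also gives the exponent $1/\lambda$, provided that the learned field obeys the same one-sided bound as $v^X$. Theorem~\ref{thm:pf} needs no such constraint. For bounded log-concave targets, which are $1$-regular, the error is linear in $\varepsilon$ up to logarithms.

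\section{Conclusion}

The accuracy needed for deterministic flow matching does not have to be exponential in $\lambda$. Over a class of smoothed fields, the exponent $1/(2\lambda+1)$ in \eqref{eq:old} improves to $1/2+\Theta_d(1/\lambda)$ as $\lambda\to\infty$, and no sampler has a better order. With constants polynomial in the dimension, the optimal exponent is exactly $1/2$ once $\lambda\ge4$.

We have not determined the coefficient of $1/\lambda$ in fixed dimension, nor the high-dimensional exponent for $1<\lambda<4$. The targets in Theorem~\ref{thm:lower}(ii) have Gaussian tails, and we have not constructed bounded ones. We make no claim about the unsmoothed flow of a field outside $\cV_k$. Finally, our analysis treats the ODE and the Gaussian averages in $\cS$ as exact, and does not address the cost of computing them.

\begin{thebibliography}{99}\small
\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo} M. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.
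\bibitem[Albergo et al.(2023)]{albergo2} M. Albergo, N. Boffi and E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797, 2023.
\bibitem[Ambrosio et al.(2008)]{ags} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem[Bauerschmidt and Bodineau(2019)]{bauer} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 276, 2019.
\bibitem[Benton et al.(2024)]{benton} J. Benton, G. Deligiannidis and A. Doucet. Error bounds for flow matching methods. \emph{TMLR}, 2024. arXiv:2305.16860.
\bibitem[Bo{\l}botowski and Bouchitt\'e(2025)]{bb} K. Bo{\l}botowski and G. Bouchitt\'e. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathrm P_2(\R^d)$. arXiv:2511.00232, 2025.
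\bibitem[Brascamp and Lieb(1976)]{bl} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem[Cont(2026)]{cont} R. Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685, 2026.
\bibitem[Donoho and Stark(1989)]{donoho} D. Donoho and P. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49, 1989.
\bibitem[Gao and Jiao(2026)]{gaojiao} Y. Gao and Y. Jiao. Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225, 2026.
\bibitem[Huang et al.(2024)]{huang} D. Z. Huang, J. Huang and Z. Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730, 2024.
\bibitem[Li et al.(2024)]{li} G. Li, Y. Wei, Y. Chi and Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
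\bibitem[Lipman et al.(2023)]{lipman} Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem[Liu et al.(2023)]{liu} X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.
\bibitem[Liu et al.(2025)]{liuhu} Y. Liu, R. Hu, Y. Chen and L. Huang. Finite-time convergence analysis of ODE-based generative models for stochastic interpolants. arXiv:2508.07333, 2025.
\bibitem[Oko et al.(2023)]{oko} K. Oko, S. Akiyama and T. Suzuki. Diffusion models are minimax optimal distribution estimators. \emph{ICML}, 2023.
\bibitem[Song et al.(2021)]{song} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[St\'ephanovitch(2026)]{steph} A. St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
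\bibitem[Whitney(1935)]{whitney} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1, 1935.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Fix $t$ and drop it from $m_t,s_t,\gamma_t,X_t,\Pi_t$ and from the arguments of fields. If $m=0$, then $v^X$, $\cS v$ and all members of $\cV_k$ vanish at this time, so assume $m>0$. We have $\sum_j|c_j|\le4^k/\binom{2k}k\le2\sqrt k$.

Suppose that a $\mathbb C^d$-valued function $f$ is holomorphic near the disc $|\zeta|\le3k$ and bounded by $B$ on it. Then
\begin{equation}\label{eq:difference}
\Big|\sum_jc_jf(j)-f(0)\Big|\le\binom{2k}k^{-1}\sup_{[-k,k]}|f^{(2k)}|\le2^{-k}B.
\end{equation}
The first inequality holds because the left side is a central difference of order $2k$ divided by $\binom{2k}k$. The second is Cauchy's estimate with radius $2k$.

\paragraph{Part (a).} Take $G$ independent of the interpolant and put $N=G\cdot Z/\sqrt d$. In this part, $\E_x$ conditions on $G$ as well as on $X=x$. By Bayes' formula, the function $f(\zeta)=v^X(x+\zeta sG)$ equals
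\begin{equation}\label{eq:bayes}
f(\zeta)=\frac{\E_x[\dot Xe^{-\zeta N/(24k^2)}]}{\E_x[e^{-\zeta N/(24k^2)}]}+\frac{\dot\gamma\,\zeta G}{24k^2\sqrt d}.
\end{equation}
Call $(x,G)$ good if
\[
\E_xe^{|N|/2}\le e^k,\qquad\E_xe^{|\dot X|^2/4m^2}\le e^k,\qquad|G|^2\le4dk.
\]
We have $\E e^{|N|/2}\le2(1-\frac1{4d})^{-d/2}\le e$. By \eqref{eq:speed} and Markov's inequality, $(X,G)$ is good with probability at least $1-3e^{1-k}$.

Let $(x,G)$ be good and let $\zeta\in\mathbb C$ with $|\zeta|\le3k$. The exponents in \eqref{eq:bayes} have modulus at most $|N|/8k$. Jensen's inequality gives $\E_xe^{|N|/8k}\le e^{1/4}$, $\E_xe^{|N|/4k}\le e^{1/2}$ and $\E_x|\dot X|^2\le4km^2$. Hence the denominator has modulus at least $2-e^{1/4}$, the numerator has norm at most $2e^{1/4}\sqrt k\,m$, and the last term has norm at most $m/4$. So $f$ is holomorphic near the disc and bounded by $4\sqrt k\,m$ on it. In particular, $\Pi f(j)=f(j)$ for $|j|\le k$.

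Define
\[
\Xi=\sum_jc_j\Pi f(j)-f(0),\qquad\Xi'=\sum_j\frac{c_j}j\Pi f(j)-f'(0).
\]
Then $(\cS v^X-v^X)(x)=\E_G\Xi$ and $s\nabla(\cS v^X-v^X)(x)=\E_G[\Xi'G^T]$. By the inequalities of Jensen and Bessel, it suffices to bound $\|\Xi\|_{L^2}+\|\Xi'\|_{L^2}$.

On the good event, apply \eqref{eq:difference} to $f$ and to $(f(\zeta)-f(0))/\zeta$. Since $\sum_jc_j/j=0$, this gives $|\Xi|+|\Xi'|\le C\sqrt k\,2^{-k}m$. For the bad event, note that $f(0)=\E_x\dot X$ and $24k^2f'(0)=\dot\gamma G/\sqrt d-\Cov_x(\dot X,N)$. Both have $L^4$ norm at most $Cm$, so $\Xi$ and $\Xi'$ have $L^4$ norm at most $Ckm$. By H\"older's inequality the bad event contributes at most $Cke^{-k/4}m$.

\paragraph{Part (b).} Convolution with $\varphi_{|j|s}$ is an average followed by convolution with $\varphi_s$. As $2\sqrt k\cdot4\sqrt k\,m=8km$, we have $\cS v\in\cV_k$.

Let $h=\Pi v-\Pi v^X$, so that $|h|\le\min\{|v-v^X|,8\sqrt k\,m\}$. Given $(\xi_0,\xi_1)$, adding $jsG$ to $X$ multiplies its covariance by $1+\tau$, where $\tau\le1/(576k^2d)$. On the set $|z|^2\le4dk(1+\tau)$, the density of $\cN(0,(1+\tau)I)$ is at most $e^{2dk\tau}\le2$ times that of $\cN(0,I)$. The former distribution gives mass at most $e^{1-k}$ to the complement. Thus
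\[
\E|h(X+jsG)|^2\le2\|v-v^X\|_t^2+64km^2e^{1-k}.
\]
Take square roots and sum with the weights $|c_j|$.

\paragraph{Part (c).} The difference $h=u-u'$ is the convolution of $\varphi_s$ with a field $\bar h$ bounded by $B=16km$. The Hermite component of degree $k$ of $\bar h(x+sG)$ has squared norm $s^{2k}|\nabla^kh(x)|^2/k!$, so this quantity is at most $B^2$.

Now expand $h(X)$ in Hermite polynomials of $Z$, given $(\xi_0,\xi_1)$. Let $a_n$ be the expected squared norm of the component of degree $n$. Then
\[
\sum_na_n=\|h\|_t^2,\qquad\sum_nna_n=\gamma^2\|\nabla h\|_t^2,\qquad\sum_n\binom nka_n=\frac{\gamma^{2k}}{k!}\|\nabla^kh\|_t^2\le(\gamma/s)^{2k}B^2.
\]
For $n>n_0:=ek\gamma^2/s^2$ we have $\binom nk\ge(n/k)^k\ge(n/n_0)e^k(\gamma/s)^{2k}$. Splitting the middle sum at $n_0$ gives $\gamma^2\|\nabla h\|_t^2\le n_0(\|h\|_t^2+e^{-k}B^2)$, which is the claim. \qed

\section{Proof of Lemma~\ref{lem:poincare}}\label{app:poincare}

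Some point of the unit ball has $|\nabla f|\le1$, so $|\nabla f|\le9$ throughout the ball. We may therefore assume that $\ell=\eta^{1/(3\lambda d)}$ is small in terms of $d$ and $\lambda$.

We first bound the mass near a point from below. Let $I(z)=\sup_\theta\{\theta\cdot z-\log\int e^{\theta\cdot x}\dd\pi\}$, which is convex and nonnegative. For $z$ in the relative interior of the convex hull of the support, and $t\ge0$, set
\[
\Phi(t)=\min_\theta\log\int e^{\theta\cdot(x-z)-t|x-z|^2/2}\,\pi(\mathrm dx),
\]
where $\theta$ ranges over the directions of the affine hull. The objective is coercive with positive definite Hessian, so the minimiser depends smoothly on $t$. At the minimiser the tilted measure has mean $z$. Hence $-2\Phi'(t)$ is the trace of its covariance, which is at most $\min\{1,\lambda d/t\}$. Since $\Phi(0)=-I(z)$, comparison with $\theta=0$ gives
\begin{equation}\label{eq:mass}
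\int e^{-t|x-z|^2/2}\,\pi(\mathrm dx)\ge e^{-I(z)-1/2}\,t^{-\lambda d/2}\qquad(t\ge1).
\end{equation}
This extends to the whole convex hull. Indeed, we can approach $z$ along the segment from the mean of $\pi$, on which $I\le I(z)$ by convexity.

Partition the unit ball into $n\le(3/\ell)^d$ cells of diameter at most $2\ell$. Call a cell heavy if its mass is at least $\ell/n$. The other cells have total mass at most $\ell$. By Jensen's inequality, $I\le\log(n/\ell)$ at the $\pi$-barycentre of each heavy cell. The same bound holds on the convex hull $\mathcal K$ of these barycentres. For $z\in\mathcal K$, taking $t=\ell^{-3}$ in \eqref{eq:mass} gives
\[
\pi(B(z,\ell))\ge e^{-1/2}3^{-d}\ell^{\,d+1+3\lambda d/2}-e^{-1/(2\ell)}\ge\ell^{4\lambda d}.
\]
It follows that $|\nabla f(z)|\le4\ell+\eta\ell^{-2\lambda d}\le5\ell$ on $\mathcal K$. Fix $z_0\in\mathcal K$. Then $|f-f(z_0)|$ is at most $10\ell$ on $\mathcal K$, at most $28\ell$ on the heavy cells, and at most $18$ on the other cells. Its integral is at most $46\ell$. \qed

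\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Exponential tilts}

Write $y^{(1)}$ for the first coordinate of $y$, and let $\pi^h$ be the probability measure proportional to $e^{hy^{(1)}}\pi(\mathrm dy)$. It is $\lambda$-regular whenever $\pi$ is.

\begin{lemma}\label{lem:tilt}
Let $\pi$ satisfy Assumption~\ref{ass:tail} and let $0<hR\le1$. Then $\pi^h$ satisfies the same tail bound with $CR$ in place of $R$, and for $|\phi|\le1$,
\[
\int\phi\dd(\pi^h-\pi)=h\Cov_\pi(\phi,y^{(1)})+O(h^2R^2).
\]
Moreover, the true velocity $v^h$ of the target $\pi^h$ satisfies Assumption~\ref{ass:loss} for the target $\pi$ with $\varepsilon=CMhR$.
\end{lemma}

\begin{proof}
Let $\psi=\mathrm d\pi^h/\mathrm d\pi$. Taylor's formula and the tail bound give, under $\pi$,
\[
\|\psi-1\|_{L^8}\le ChR,\qquad\|1/\psi\|_{L^8}\le C,\qquad\|\psi-1-h(y^{(1)}-\E y^{(1)})\|_{L^1}\le Ch^2R^2.
\]
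These bounds imply the first two claims, using Cauchy--Schwarz and Jensen for the tails. For the last claim,
\[
v^h-v^X=\E_x\big[(\dot X_t-v^X)(\psi(\xi_1)-1)\big]\big/\E_x\psi(\xi_1).
\]
The inequalities of Jensen and H\"older give $\|v^h-v^X\|_t\le2\|\dot X_t\|_{L^4}\|\psi-1\|_{L^8}\|1/\psi\|_{L^8}\le Cm_thR$.
\end{proof}

Thus, if $\pi$ and $\pi^h$ both satisfy Assumption~\ref{ass:tail} with $R=1$, the field $v_\theta=v^h$ shows that they are $Ch$-indistinguishable.

\subsection{Proof of part (i)}

Let $a=\lambda-1>1$, and let $\pi$ have density proportional to $|y|^a$ on the segment $[-1,1]$ of the first coordinate axis. Consider the posterior density $p(y)\propto|y|^a\varphi_\tau(x-y)$ on this segment, with mean $\mu$. The integral of $((y-\mu)p)'$ equals its boundary terms, which are nonnegative. This gives
\[
\Var_p(y)/\tau^2\le1+a-a\mu\,\E_p[1/y].
\]
Both $\mu$ and $\E_p[1/y]$ have the sign of $x$, so $\pi$ is $\lambda$-regular.

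By Lemma~\ref{lem:tilt}, there is $c=c(\lambda)>0$ such that, for small $h$, the mean of $\pi^h$ is at least $ch$ and $\pi^h(y>0)\ge1/2+ch$. The first fact gives the bound on $W_1$. For $\ell=(ch)^{1/\lambda}$ we have $\pi([-\ell,0])=ch/2$. Every coupling must therefore move mass at least $ch/2$ by a distance at least $\ell$. Hence $W_2(\pi,\pi^h)^2\ge(ch)^{1+2/\lambda}/2$, and we take $\eta=Ch$. \qed

\subsection{The construction for part (ii)}

Put $\omega=1/\vartheta\in(1,2]$. Choose $a$ with $2\omega<a+1<\lambda$, and an integer $q$ with $q(a+1-2\omega)>4(a+1)$. From now on, constants may depend on $\lambda,\vartheta,a,q$, and $n$ is a sufficiently large integer. Set
\[
K=n^q,\qquad\ell_j=K^{-j},\qquad\sigma=n^2,\qquad b=2n^4/K,
\]
and let $d$ be the power of two in $[K^{2\omega},2K^{2\omega})$. The choice of $q$ ensures that $b\to0$ and $db^{a+1}\to0$ as $n\to\infty$.

Let $Q$ be the Sylvester--Hadamard matrix divided by $\sqrt d$. It is symmetric and orthogonal, with entries $\pm d^{-1/2}$. Put $O_j=Q^j$, which alternates between $I$ and $Q$. Let $w(x)=c_a\dist(x,\mathbb Z)^a$, normalised to have mean one over a period, and let $\Lambda(y)=\prod_{i=1}^dw(y^{(i)})$. Define probability densities by
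\[
\mu_0=\varphi_1,\qquad\mu_j(y)\propto\Lambda(O_jy/\ell_j)\,(\mu_{j-1}*\varphi_{\sigma\ell_j})(y)\quad(1\le j\le n).
\]
Our target, before a final rescaling, is $\pi=\mu_n$.

We will use the following consequence of Fourier series. If $g$ is bounded and $1$-periodic with mean $\bar g$, then
\begin{equation}\label{eq:fourier}
\tau^i\,\big|\partial^i(g*\varphi_\tau-\bar g)\big|\le C\|g\|_\infty e^{-4\tau^2}\qquad(\tau\ge1,\ i=0,1,2).
\end{equation}

\subsection{Regularity of the target}

\begin{lemma}\label{lem:onedim}
For all $x\in\R$ and $\tau>0$, the density proportional to $w(y)\varphi_\tau(x-y)$ has variance at most $(a+1)\tau^2$.
\end{lemma}

\begin{proof}
Let $P=w*\varphi_\tau$. The variance is $\tau^2+\tau^4(\log P)''(x)$, so it suffices to show $\tau^2P''\le aP$. By symmetry and periodicity we may work on $[0,1/2]$.

With $\tau^2$ as time, $P'$ solves the heat equation on this interval with zero boundary values and nonnegative initial data. Hence $P'\ge0$ there, and $P''(1/2)\le0$. The function
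\[
U=aP-xP'-\tau^2P''=(aw-xw')*\varphi_\tau
\]
also solves the heat equation, and it tends to zero in $L^2(0,1/2)$ as $\tau\to0$. It satisfies $U'(0)=0$ and $U'(1/2)=-P''(1/2)/2\ge0$. Writing $U_-=\max\{-U,0\}$, we get
\[
\frac{\mathrm d}{\mathrm d(\tau^2)}\int_0^{1/2}U_-^2=-U_-(1/2)\,U'(1/2)-\int_0^{1/2}|(U_-)'|^2\le0.
\]
Thus $U\ge0$, and $\tau^2P''\le aP-xP'\le aP$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\mu$ be $\lambda'$-regular with $\lambda'\le\lambda$. Then $\nu\propto\Lambda\cdot(\mu*\varphi_\sigma)$ is $(\max\{\lambda',a+1\}+Cn^{-2})$-regular.
\end{lemma}

\begin{proof}
Fix $x$ and $\tau$. We bound the covariance of the posterior density proportional to $\nu(y)\varphi_\tau(x-y)$.

\emph{The case $\tau\ge n$.} Consider the joint law of $(z,y)$ proportional to $\mu(\mathrm dz)\varphi_\sigma(y-z)\varphi_\tau(x-y)\dd y$. Since $\mu*\varphi_\sigma$ is $\lambda'$-regular, $y$ has covariance at most $\lambda'\tau^2I$ under this law. Our posterior is obtained by reweighting with $\Lambda(y)$.

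Given $z$, the vector $y$ is Gaussian with some mean $\bar y$ and covariance $\tilde\tau^2I$, where $\tilde\tau^{-2}=\sigma^{-2}+\tau^{-2}$. In particular $\tilde\tau\ge n/2$. Let $\theta$ be a unit vector, $c=\theta\cdot(\bar y-\E y)$ and $\bar\Lambda=\Lambda*\varphi_{\tilde\tau}$. Gaussian integration by parts gives
\[
\E\big[\Lambda(y)\,(\theta\cdot(y-\E y))^2\mid z\big]=\big\{(c^2+\tilde\tau^2)\bar\Lambda+2c\tilde\tau^2\partial_\theta\bar\Lambda+\tilde\tau^4\partial_\theta^2\bar\Lambda\big\}(\bar y).
\]
By \eqref{eq:fourier}, each of $\bar\Lambda-1$, $\tilde\tau\partial_\theta\bar\Lambda$ and $\tilde\tau^2\partial_\theta^2\bar\Lambda$ is $O(d^2e^{-n^2})$, uniformly. So the right side is $(1+O(d^2e^{-n^2}))(c^2+\tilde\tau^2)$. Average over $z$ and divide by $\E\Lambda(y)$. The posterior variance in the direction $\theta$ is then at most $(1+O(d^2e^{-n^2}))\lambda'\tau^2$.

\emph{The case $\tau\le n$.} Put $s^2=\sigma^2/(4\lambda)$ and $\mu'=\mu*\varphi_{\sqrt{\sigma^2-s^2}}$. Regularity of $\mu$ gives $\nabla^2\log\mu'\preceq I/(4s^2)$. Our posterior is the $y$-marginal of the density proportional to
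\[
\mu'(z)\,\varphi_s(y-z)\,\varphi_\tau(x-y)\,\Lambda(y).
\]
Given $z$, the coordinates of $y$ are independent. By Lemma~\ref{lem:onedim}, their covariance $\Sigma_z$ is at most $(a+1)\tau^2I$. The map $z\mapsto\E[y\mid z]$ has Jacobian $\Sigma_z/s^2$. Since $\tau^2/s^2\le4\lambda n^{-2}$, the log-density of $z$ has Hessian
\[
\nabla^2\log\mu'(z)-I/s^2+\Sigma_z/s^4\preceq-I/(2s^2).
\]
The inequality of \citet{bl} therefore gives $\Var F(z)\le2s^2\,\E|\nabla F(z)|^2$ for smooth $F$. By the law of total variance,
\[
\Cov(y)\preceq\big\{(a+1)\tau^2+2(a+1)^2\tau^4/s^2\big\}I\preceq(a+1+Cn^{-2})\tau^2I.\qedhere
\]
\end{proof}

The Gaussian $\mu_0$ is $1$-regular. We apply Lemma~\ref{lem:step} $n$ times, in the coordinates $O_jy/\ell_j$ at step $j$. This shows that $\pi$ is $(a+1+C/n)$-regular, and hence $\lambda$-regular for large $n$.

\subsection{A function that obstructs transport}

Let $T:\R\to\R$ equal $i+1/2$ on $[i+b,i+1-b]$ for each integer $i$, and interpolate linearly between these plateaus. It is $1/(2b)$-Lipschitz, and $T-\mathrm{id}$ is odd, $1$-periodic and bounded by $1/2$. Let $T$ act on vectors coordinatewise, and set
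\[
T_j(y)=\ell_jO_jT(O_jy/\ell_j),\qquad F_j=T_{j+1}\circ\dots\circ T_n,\qquad F_n=\mathrm{id}.
\]
Let $\phi(y)$ be the first coordinate of $F_0(y)$, clipped to $[-1,1]$. Let $I_j(y)$ be the set of coordinates of $O_jF_j(y)/\ell_j$ that lie within $2b$ of an integer, and put
\[
\cG=\{y:\ |I_j(y)|\le n^2\text{ for all }1\le j\le n\}.
\]
The next two lemmas show that $\phi$ is very flat near $\cG$, that $\cG$ has nearly full mass, and that $\phi$ is nevertheless correlated with $y^{(1)}$.

\begin{lemma}\label{lem:flat}
Let $B=2K^{\omega(q+2)}$. For $y\in\cG$ and $y'\in\R^d$, we have $|\phi(y)-\phi(y')|\le B(|y-y'|^\omega+\ell_n^\omega)$.
\end{lemma}

\begin{proof}
If $|y-y'|>\ell_{q+1}$, the right side exceeds $2$. Otherwise let $J\le n$ be the largest index with $|y-y'|\le\ell_J$. Then $J\ge q+1$ and $\ell_J\le\max\{K|y-y'|,\ell_n\}$.

Put $D_j=F_j(y)-F_j(y')$. Each $T_j$ moves points by at most $\sqrt d\,\ell_j/2$, so $|D_J|\le2\sqrt d\,\ell_J$. The Lipschitz bound on $T$ gives
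\[
|D_{j-1}|/\ell_{j-1}\le(4n^4)^{-1}|D_j|/\ell_j.
\]
Since $2\sqrt d\,(4n^4)^{-q}\le b$, we have $|D_j|\le b\ell_j$ for all $j\le J-q$.

For $1\le j\le J-q$, each coordinate of $O_jF_j(y)/\ell_j$ outside $I_j(y)$ lies on the same plateau as the corresponding coordinate for $y'$. So $O_jD_{j-1}$ is supported on $I_j(y)$.

For $1\le j\le J-q-1$, it follows that $O_jD_j=Q(O_{j+1}D_j)$ is the image under $Q$ of a vector supported on $I_{j+1}(y)$. The $I_j(y)\times I_{j+1}(y)$ submatrix of $Q$ has Frobenius norm at most $n^2/\sqrt d$. Hence
\[
|D_{j-1}|\le\frac{n^2}{2b\sqrt d}\,|D_j|\le K^{1-\omega}|D_j|.
\]
With $J'=J-q-1$, we conclude that $|D_0|\le K^{(1-\omega)J'}\ell_{J'}=K^{\omega(q+1)}\ell_J^\omega$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:typical}
For large $n$, we have $\pi(\cG^c)\le Cne^{-n^2}$ and $\Cov_\pi(\phi,y^{(1)})\ge2/3$. Moreover, $\pi$ satisfies Assumption~\ref{ass:tail} with $R=C\sqrt d$.
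\end{lemma}

\begin{proof}
Define a Markov chain with $y_0\sim\cN(0,I)$, in which $y_j$ has conditional density proportional to $\Lambda(O_jy/\ell_j)\varphi_{\sigma\ell_j}(y-y_{j-1})$. By \eqref{eq:fourier}, each normalising constant is $1+O(de^{-n^4})$. The density of $\pi$ relative to the law of $y_n$ is therefore $1+O(nde^{-n^4})$ uniformly, and we can work with the chain.

Condition on $y_{j-1}$, and write $U=O_jy_j/\ell_j$ and $u=O_jy_{j-1}/\ell_j$. The coordinates $U_i$ are independent, with densities
\[
w(\cdot)\,\varphi_\sigma(\cdot-u_i)\big/(w*\varphi_\sigma)(u_i)\le C\varphi_\sigma(\cdot-u_i).
\]
Thus $U_i-u_i$ and $T(U_i)-u_i$ have sub-Gaussian norm at most $C\sigma$. Their means are $O(e^{-n^4})$. This follows from \eqref{eq:fourier} applied to $w$, and to the odd periodic function $(T-\mathrm{id})w$. Consider two events at each level $j$:
\begin{enumerate}[label=(\alph*)]
\item at most $n^2$ coordinates of $U$ lie within $3b$ of an integer;
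\item $\|O_{j-1}(T_j(y_j)-y_{j-1})\|_\infty=\ell_j\|Q(T(U)-u)\|_\infty\le n^4\ell_j$.
\end{enumerate}
Each coordinate lies within $3b$ of an integer with probability at most $Cb^{a+1}\le1/d$. So (a) fails with probability at most $1/(n^2)!\le e^{-n^2}$. By Hoeffding's inequality for sub-Gaussian variables, (b) fails with probability at most $2de^{-n^4/C}$. All these events therefore hold together with probability at least $1-2ne^{-n^2}$.

When they hold, we claim that
\begin{equation}\label{eq:track}
\|O_j(F_j(y_n)-y_j)\|_\infty\le b\ell_j\qquad(0\le j\le n).
\end{equation}
This is trivial for $j=n$. Suppose that it holds for some $j\ge1$. By (a), the vector $O_j\{T_j(F_j(y_n))-T_j(y_j)\}$ has at most $n^2$ nonzero entries, each of size at most $\ell_j/2$. Its Euclidean norm is therefore at most $n\ell_j$. Together with (b), this gives
\[
\|O_{j-1}(F_{j-1}(y_n)-y_{j-1})\|_\infty\le(n+n^4)\ell_j\le b\ell_{j-1},
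\]
which proves \eqref{eq:track}. Now (a) and \eqref{eq:track} imply $y_n\in\cG$, and the bound on $\pi(\cG^c)$ follows.

The increment $y_j-y_{j-1}=\ell_jO_j(U-u)$ has coordinates of $L^2$ norm at most $C\sigma\ell_j$, and $\sum_{j\ge1}\sigma\ell_j\to0$. Hence $y_n^{(1)}-y_0^{(1)}\to0$ in $L^2$. By \eqref{eq:track} with $j=0$, the difference between $\phi(y_n)$ and the clipped value of $y_0^{(1)}$ also tends to zero in $L^2$. Gaussian integration by parts shows that the covariance tends to $\mathbb P(|y_0^{(1)}|\le1)>2/3$.

Finally, $|y_0|$ has sub-Gaussian norm at most $C\sqrt d$, and $|y_j-y_{j-1}|$ has sub-Gaussian norm at most $C\sqrt d\,\sigma\ell_j$. Summing gives the tail bound.
\end{proof}

\subsection{Proof of part (ii)}

Take $h=8B\ell_n^\omega$, so that $\log(1/h)$ is of order $n\log n$. Then $hd\to0$ and $\pi(\cG^c)=o(h)$. By Lemmas~\ref{lem:tilt} and~\ref{lem:typical}, $\int\phi\dd(\pi^h-\pi)\ge h/2$ for large $n$. Integrate Lemma~\ref{lem:flat} against an optimal coupling of $\pi$ and $\pi^h$. Since $\omega\le2$,
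\[
h/2\le B\,W_2(\pi,\pi^h)^\omega+B\ell_n^\omega+2\pi(\cG^c)\le B\,W_2(\pi,\pi^h)^\omega+h/4.
\]
Hence $W_2(\pi,\pi^h)\ge(h/4B)^\vartheta$.

Both measures are $\lambda$-regular and satisfy Assumption~\ref{ass:tail} with some $R=C\sqrt d$. Rescale them by $1/R$, which changes the tilt parameter to $hR$. By Lemma~\ref{lem:tilt}, the rescaled targets are $\eta$-indistinguishable with $\eta=ChR$. Their distance is at least $(h/4B)^\vartheta/R$. Since $B$, $R$ and $d$ are bounded by powers of $n$, and $n\le\log(1/\eta)$ for large $n$, the result follows. \qed

\end{document}
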